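# Competitive KrAD: Online Kronecker Domination Within a Constant of Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo and KrADagrad maintain a Kronecker product that dominates the empirical Fisher matrix and never decreases. The trace of its square root bounds their regret. We ask how close this trace can stay to that of the best Kronecker dominator chosen in hindsight. On $n\times n$ parameters, these methods lose a factor of order $n^{3/2}$ or more. We show that a factor $16+\varepsilon$ is achievable in every dimension. For tensors of order $d$ we achieve $(4+\varepsilon)^d$, and prove that $(e-o(1))^d$ is necessary. The upper bounds follow from a general theorem: online covering over positive definite matrices is $(4+\varepsilon)$-competitive whenever the constraints are closed under the matrix geometric mean. We also determine the effect of memory. With $O(\ell n^2)$ stored numbers, an explicit algorithm loses $O(n/\sqrt\ell)$, which is optimal for deterministic algorithms up to the square root of a logarithm.

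## 1 Introduction

Full-matrix AdaGrad (Duchi et al., 2011) preconditions with the sum of all past gradient outer products, which is usually too large to store. Shampoo (Gupta et al., 2018) substitutes a Kronecker product. Mei, Moreno and Walters (2023) single out three properties behind its analysis: the product dominates the sum, it increases over time, and its trace grows slowly. Their Kronecker Approximation-Domination (KrAD) gives further ways to build dominating products, leading to the optimizers KrADagrad and KrADagrad$^\star$.

These analyses establish domination, but do not measure the approximation. Every gradient sequence has a smallest possible cost of Kronecker domination. How much more must an online method pay?

There are two obstacles. The first is monotonicity. The best dominator can change shape while its cost barely moves, and an online method cannot withdraw mass from a direction. The second is memory, since a method must dominate gradients that it has forgotten.

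We make three contributions: 1) we show that monotonicity costs only a constant per Kronecker factor, by proving an online covering theorem for all constraints closed under geometric means; 2) we give an explicit algorithm that adds KrAD increments to the $3/2$ powers of the factors and trades memory for tightness; 3) we prove lower bounds for existing methods, for the dependence on tensor order, and for memory.

Section 2 defines the problem and reviews earlier work. Section 3 presents the covering theorem, Section 4 the explicit algorithm, and Section 5 the lower bounds. Section 6 lists what remains open.

## 2 Background and related work

### 2.1 Notation and preliminaries

We write $\succeq$ for the Loewner order, and abbreviate positive (semi)definite as PD (PSD). For PD matrices $X,Y$, define

$$X\#_tY=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2},\qquad \operatorname{Log}_XY=X^{1/2}\log(X^{-1/2}YX^{-1/2})X^{1/2}.$$

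The geometric mean is $X\#Y=X\#_{1/2}Y$. Let $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$. The associated Riemannian distance is $\delta(X,Y)=\|\operatorname{Log}_XY\|_X$. The standard facts (P1)–(P5) that we use are stated in Appendix C.

### 2.2 Domination schemes

Let $G_k\in\mathbb R^{m\times n}$ be the gradients, with $m\le n$, $N=mn$ and $G_1\ne0$. Put $g_k=\operatorname{vec}(G_k)$ and $S_k=\sum_{i\le k}g_ig_i^\top$. After seeing $g_1,\dots,g_k$, a *domination scheme* outputs a PD Kronecker product $Q_k=C_k\otimes B_k$ with

$$Q_k\succeq S_k,\qquad Q_k\succeq Q_{k-1}.$$

Consider the update $w_{k+1}=w_k-\eta Q_k^{-1/2}g_k$ on convex losses. If the iterates stay within distance $R$ of the comparator and $\eta=R/\sqrt2$, the regret is at most $\sqrt2R\operatorname{tr}Q_K^{1/2}$ (Gupta et al., 2018, proof of Theorem 7). The natural benchmark is therefore

$$\mathrm{OPT}_k=\inf\{\operatorname{tr}Q^{1/2}:\ Q=C\otimes B,\ \ B,C\succ0,\ \ Q\succeq S_k\}.$$

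By (P1), $\mathrm{OPT}_k\ge\operatorname{tr}S_k^{1/2}\ge\|g_1\|$. A scheme has *ratio* $\rho$ if $\operatorname{tr}Q_k^{1/2}\le\rho\,\mathrm{OPT}_k$ for every stream and every $k$. For tensors of order $d$, the definitions are the same with $d$ factors.

### 2.3 Related work

**Kronecker dominators.** Gupta et al. (2018) and Mei et al. (2023) are the closest work. Both use the fact that a geometric mean of Kronecker dominators is another one, and this fact is our starting point. CASPR (Duvvuri et al., 2024) tightens Shampoo's dominator by using a different mean. To our knowledge, no earlier work bounds the loss relative to $\mathrm{OPT}_k$. One-sided Shampoo (Xie et al., 2025; An et al., 2025) obtains sharper regret bounds through another argument. Our results concern domination and the bound it certifies, and do not rank optimizers by actual regret.

**Kronecker fitting.** KL-Shampoo (Lin et al., 2025) averages the same increments as KrAD to fit a Kronecker covariance. Geodesic convexity is an established tool for such offline problems (Sra and Hosseini, 2015; Parshakova et al., 2026). These fits need not dominate or increase.

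**Online covering.** The optimal ratio for linear covering constraints is logarithmic in the number of variables (Buchbinder and Naor, 2009). Logarithmic factors also appear in the guarantees for semidefinite covering (Elad et al., 2016) and convex objectives (Azar et al., 2016). For scalar variables, Koufogiannakis and Young (2013) achieve a ratio equal to the number of variables per constraint. Our ratio is independent of these quantities, and our variables are noncommuting matrices.

**Matrix metrics.** We borrow from Sra (2021) and Virosztek (2021) the idea of integrating a squared metric over the shifts $X+\lambda I$. They apply it to the S-divergence. Eghbali et al. (2018) use related integral representations for online allocation over the PSD cone.

**Sketching.** Section 4 uses Frequent Directions (Ghashami et al., 2016), which has been applied to preconditioning by Feinberg et al. (2023) and Yang et al. (2026), among others. We run it in the changing coordinates defined by the current Kronecker product.

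## 3 Competitive KrAD

We proceed in three steps:

1. abstract domination into an online covering problem;
2. construct a metric in which covering a constraint moves us no farther from any feasible point;
3. specialize to Kronecker products.

Full proofs are in Appendix A.

### 3.1 Covering with geometric means

Fix a block structure, and let $\mathcal P$ be the set of block-diagonal PD matrices. A *request* is a nonempty closed subset $\mathcal K$ of $\mathcal P$ with two properties:

- if $B\in\mathcal K$, $B'\in\mathcal P$ and $B'\succeq B$, then $B'\in\mathcal K$;
- if $B,B'\in\mathcal K$, then $B\#B'\in\mathcal K$.

Requests $\mathcal K_1,\mathcal K_2,\dots$ arrive online. We must answer with $B_k\in\mathcal K_k$ such that $B_k\succeq B_{k-1}$. The cost is $\operatorname{tr}B_k^\alpha$, for a fixed $\alpha>0$.

One example is $\{B\succeq A\}$, which asks for nested enclosing ellipsoids. Another, with scalar blocks, is a geometric programming constraint $\sum_jc_j\prod_ib_i^{-a_{ij}}\le1$ with $c_j,a_{ij}\ge0$. The linear constraint $b_1+b_2\ge1$ is not a request.

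### 3.2 The update: derivation

Let $P(B)$ be the $\delta$-nearest point of the current request. The direction $\operatorname{Log}_BP(B)$ turns out to be PSD. We add it to a power of $B$ chosen to match the cost. Set

$$\beta=\frac1{1+\alpha},\qquad B=M^\beta,\qquad \frac{dM}{dt}=\operatorname{Log}_BP(B).\tag{1}$$

Start from some $B_0\in\mathcal P$. On each request, continue (1) until $\delta(B,P(B))\le\varepsilon$, and answer $e^\varepsilon B$.

To analyze this rule, let $d\mu(\lambda)=\pi^{-1}\sin(\pi\beta)\lambda^{-\beta}d\lambda$ on $(0,\infty)$. For PSD matrices, define

$$D(M,M')^2=\int\delta(M+\lambda I,\,M'+\lambda I)^2\,d\mu(\lambda).$$

**Lemma 3.1.** *$D$ is a metric, and $D(M,0)^2=c_\alpha\operatorname{tr}B^\alpha$ for a constant $c_\alpha\in(0,\infty)$. For PD matrices $M=B^{1+\alpha}$ and $M_*=B_*^{1+\alpha}$,*

$$\nabla_M\tfrac12D(M,M_*)^2\preceq-B^{-1}(\operatorname{Log}_BB_*)B^{-1}.\tag{2}$$

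The first part makes the cost a squared distance from the origin. Inequality (2) will imply that the flow never moves away from a feasible $M_*$. A path that starts near the origin then stays within about $2D(M_*,0)$ of it, which gives the factor four.

**Theorem 3.2.** *The answers of this rule are feasible and increasing. For every $k$ and every $B_*\in\mathcal K_1\cap\dots\cap\mathcal K_k$,*

$$\operatorname{tr}B_k^\alpha\le e^{\alpha\varepsilon}\Big(2\sqrt{\operatorname{tr}B_*^\alpha}+\sqrt{\operatorname{tr}B_0^\alpha}\Big)^2.$$

*If all blocks are scalars, then also $\operatorname{tr}B_k^\alpha\le e^{1+\alpha\varepsilon}(\operatorname{tr}B_*^\alpha+\operatorname{tr}B_0^\alpha)$.*

Both $\varepsilon$ and $B_0$ can be arbitrarily small. The resulting constants are $4$ in general and $e$ for scalars. Section 5 shows that the latter is optimal.

### 3.3 Kronecker domination

Treat the $d$ Kronecker factors as the blocks of one matrix. Dominating $S_k$ is then a request.

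**Theorem 3.3.** *For every $\varepsilon>0$ and every tensor shape of order $d$, there is a deterministic domination scheme with ratio $(4+\varepsilon)^d$.*

For matrices, the ratio is arbitrarily close to $16$. Suppose, for instance, that some Kronecker product lies between $S_K$ and $\kappa S_K$. The scheme then certifies the regret bound of full-matrix AdaGrad up to a factor $(16+\varepsilon)\sqrt\kappa$, with no assumption on the earlier matrices $S_k$.

## 4 Implementation

Rule (1) is idealized: it stores $S_k$, computes nearest points and solves a differential equation. For matrices we now give a finite algorithm with adjustable memory.

For a PSD matrix $\Delta=\sum_i\operatorname{vec}(U_i)\operatorname{vec}(U_i)^\top$, the KrAD increments of Mei et al. are

$$A_L=\sum_iU_iC^{-1}U_i^\top,\qquad A_R=\sum_iU_i^\top B^{-1}U_i.$$

As in (1) with $\alpha=1/2$, we add them to $M_L=B^{3/2}$ and $M_R=C^{3/2}$. Below, $Q=C\otimes B$ always refers to the current values. The algorithm also keeps a factored sketch $\widehat S$ of rank at most $\ell$, a guess $\gamma$ for $\sqrt{\mathrm{OPT}_k}$, and a counter $z$.

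**Algorithm 1: Competitive KrAD with sketch size $1\le\ell\le N$.**

*Initialize.* Let $\gamma$ be the largest integer power of two with $\gamma^2\le\|g_1\|$. Set $M_L=(\gamma/m)^3I$, $M_R=(\gamma/n)^3I$, $\widehat S=0$ and $z=0$.

*Subroutine* $\mathrm{Raise}(\Delta,\eta)$:

1. Compute $A_L$, $A_R$ and $s=\operatorname{tr}(Q^{-1}\Delta)$.
2. Add $\eta A_L$ to $M_L$, add $\eta A_R$ to $M_R$, and add $\eta s$ to $z$.
3. If $z>15\gamma$, start a new *phase*. Double $\gamma$ and set $z=0$. Then set $M_L\leftarrow2^{3/2}M_L+(\gamma/m)^3I$ and $M_R\leftarrow2^{3/2}M_R+(\gamma/n)^3I$.

*For each gradient* $g_k$:

1. Add $g_kg_k^\top$ to $\widehat S$.
2. (*Cover.*) While $\widehat S\not\preceq Q$, take a unit top eigenvector $x$ of $Q^{-1/2}\widehat SQ^{-1/2}$ and call $\mathrm{Raise}(Q^{1/2}xx^\top Q^{1/2},\ \gamma/(8n))$.
3. (*Shrink.*) If $\widehat S$ has rank $\ell$, let $\theta$ be the smallest positive eigenvalue of $Q^{-1/2}\widehat SQ^{-1/2}$, and let $\Pi$ project onto the range of that matrix. Subtract $\Delta=\theta Q^{1/2}\Pi Q^{1/2}$ from $\widehat S$ and call $\mathrm{Raise}(\Delta,\ \gamma/(8N))$.
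4. Output $Q_k=(200N/\ell)\,Q$.

The main point is that the guess doubles only when it is too small.

**Lemma 4.1.** *While $g_k$ is being processed, if $\mathrm{OPT}_k\le\gamma^2$ then $z\le14.1\gamma$.*

**Theorem 4.2.** *Algorithm 1 is a domination scheme with ratio at most $3\cdot10^4\sqrt{mn/\ell}$.*

We have not optimized the constant, so the improvement over existing methods is asymptotic.

### 4.1 Compute and memory costs

The algorithm stores $O(\ell N+m^2+n^2)$ numbers. Counting eigendecompositions at their usual cubic cost, a cover or shrink step takes $O(\ell Nn+\ell^2N+n^3)$ operations. There is at most one shrink step per gradient. The total number of cover steps is $O(n+n\log(\mathrm{OPT}_K/\|g_1\|))$. On $K$ gradients with integer entries bounded by $\Gamma$, it suffices to store $O(\log(KN\Gamma))$ bits per number (Appendix B).

For $m=n$, the methods compare as follows.

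| Scheme | Stored numbers | Ratio |
|---|---|---|
| KrADagrad, strict alternation | $O(n^2)$ | unbounded in $K$ |
| Shampoo, KrADagrad$^\star$ | $O(n^2)$ | at least $n^{3/2}/4$ |
| Algorithm 1, $\ell=1$ | $O(n^2)$ | $O(n)$ |
| Algorithm 1 | $O(\ell n^2)$ | $O(n/\sqrt\ell)$ |
| Rule (1) | $O(n^4)$ | $16+\varepsilon$ |

## 5 Lower bounds

We consider three questions: 1) How loose are the existing dominators? 2) Must the ratio be exponential in the tensor order? 3) Could less memory suffice?

### 5.1 Existing dominators

The certified dominator of a method includes the scalar factor from its analysis. For Shampoo this factor is the largest gradient rank. For the KrADagrad variants it is $nt$, where $t=\max_kt_k\ge1$ is the normalizer of Mei et al.

**Proposition 5.1.** *For $m=n$, the certified dominators of Shampoo and KrADagrad$^\star$ have ratio at least $n^{3/2}/4$. For $m=n=2$ and even $K$, strictly alternating KrADagrad has ratio at least $\sqrt K/8$ on streams of length $K$.*

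### 5.2 Tensor order

**Theorem 5.2.** *For every $0<c<e$ there is an $n$ such that, for all large $d$, every domination scheme on $n\times\dots\times n$ tensors of order $d$ has ratio at least $c^d$. This also holds for the expected cost of randomized schemes with unlimited memory. Moreover, the scalar constant $e$ in Theorem 3.2 cannot be reduced.*

The construction is modeled on the extremal sequence $1/j$ in Carleman's inequality (Hardy et al., 1952).

### 5.3 Memory

An algorithm *uses $b$ bits* if it has at most $2^b$ states after each gradient and its output is determined by its state. Its transitions and output map may depend on $k$ and are otherwise unrestricted.

**Theorem 5.3.** *Every deterministic algorithm that uses $b$ bits and always outputs a Kronecker dominator has ratio at least $c\,mn/\sqrt{b+mn}$, for an absolute constant $c>0$. This holds without requiring monotonicity, on streams of at most $mn$ gradients with entries $\pm1$.*

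Take $m=n$, with polynomially bounded stream lengths and integer entries. Algorithm 1 then uses $O(\ell n^2\log n)$ bits. Every deterministic algorithm with this memory has ratio $\Omega(n/\sqrt{\ell\log n})$. Theorem 4.2 is thus optimal within $O(\sqrt{\log n})$ for all $1\le\ell\le n^2$.

## 6 Conclusion

Closure under geometric means, which earlier work used to combine two dominators, suffices to compete online with all of them. For fixed tensor order, monotonicity costs a constant, while a deterministic method with Shampoo's memory must lose a polynomial factor.

The best covering constant for matrix blocks lies between $e$ and $4$, and we have not determined it. We also do not know whether randomization improves the memory trade-off. Algorithm 1 uses inverses, unlike KrADagrad, and we have not tested it as an optimizer.

## A Deferred proofs

### A.1 Proof of Lemma 3.1

Let $m_i$ be the eigenvalues of $M$. Rescaling $\lambda$ in each term gives

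$$D(M,0)^2=\sum_i\int\log^2(1+m_i/\lambda)\,d\mu=c_\alpha\sum_im_i^{1-\beta},\qquad c_\alpha=\int\log^2(1+1/\lambda)\,d\mu.$$

The constant is finite because $0<\beta<1$, and $M^{1-\beta}=B^\alpha$. The triangle inequality for $D$ follows from that for $\delta$ and Minkowski's inequality. In particular $D$ is finite, and it is a metric.

For (2), put $R_\lambda=(M+\lambda I)^{-1}$ and $R^*_\lambda=(M_*+\lambda I)^{-1}$. The identity $x^{-\beta}=\int(x+\lambda)^{-1}d\mu$ gives

$$\int R_\lambda\,d\mu=B^{-1},\qquad\int R^*_\lambda\,d\mu=B_*^{-1}.$$

By (P4),

$$\nabla_M\tfrac12D(M,M_*)^2=\int\operatorname{Log}_{R_\lambda}R^*_\lambda\,d\mu.$$

We may differentiate under the integral because, locally uniformly in $M\succ0$, the integrand is bounded near $\lambda=0$ and is $O(\lambda^{-2})$ at infinity.

By (P3), the map $(X,Y)\mapsto\operatorname{Log}_XY$ is jointly concave and homogeneous of degree one. Apply Jensen's inequality on $(0,T)$ and let $T\to\infty$. This yields

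$$\int\operatorname{Log}_{R_\lambda}R^*_\lambda\,d\mu\preceq\operatorname{Log}_{B^{-1}}B_*^{-1}=-B^{-1}(\operatorname{Log}_BB_*)B^{-1}.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

A request $\mathcal K$ is closed and contains geodesic midpoints, so it is geodesically convex and (P5) applies. Write $P=P(B)$ and $A=\operatorname{Log}_BP$.

*The direction is PSD.* For every block-diagonal $E\succeq0$ and $t\ge0$, we have $P+tE\in\mathcal K$. By minimality of $P$, the gradient of $\frac12\delta(\cdot,B)^2$ at $P$ is therefore PSD. By (P4), this means $\operatorname{Log}_PB\preceq0$, that is, $B\preceq P$. Hence $A\succeq0$. The trace of a PSD matrix is at least its Frobenius norm, so

$$\operatorname{tr}(B^{-1}A)\ge\|A\|_B=\delta(B,P).\tag{3}$$

*Distances to feasible points do not increase.* For $B_*\in\mathcal K$, (P4) and (P5) give

$$\|A-\operatorname{Log}_BB_*\|_B\le\delta(P,B_*)\le\delta(B,B_*)=\|\operatorname{Log}_BB_*\|_B.$$

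Squaring shows that $\langle A,\operatorname{Log}_BB_*\rangle_B\ge0$. Since $A\succeq0$, we may take the trace of (2) against $A$. Along (1), this gives

$$\frac d{dt}\tfrac12D(M,M_*)^2\le-\langle A,\operatorname{Log}_BB_*\rangle_B\le0.\tag{4}$$

*The rule is well defined.* The vector field in (1) is locally Lipschitz by (P5). The matrix $M$ increases, and it is bounded above by (4) and Lemma 3.1. It therefore stays in a compact subset of $\mathcal P$. While the flow runs, (3) gives

$$\frac d{dt}\operatorname{tr}B^\alpha=(1-\beta)\operatorname{tr}(B^{-1}A)\ge(1-\beta)\varepsilon,$$

so it stops in finite time. At that time $e^\varepsilon B\succeq P$, and the answer is feasible. The answers increase by (P1), since $\beta<1$.

*Cost.* If $B_*$ satisfies the first $k$ requests, then (4) holds throughout their processing. With $M_0=B_0^{1+\alpha}$,

$$D(M,0)\le D(M,M_*)+D(M_*,0)\le D(M_0,M_*)+D(M_*,0)\le D(M_0,0)+2D(M_*,0).$$

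Lemma 3.1 converts this into the first bound.

*Scalar blocks.* Replace $B_*$ by its entrywise maximum with $B_0$. This preserves feasibility and adds at most $\operatorname{tr}B_0^\alpha$ to its cost. Let $x_i$ and $y_i$ be the diagonal entries of $B^\alpha$ and $B_*^\alpha$. Then

$$\frac d{dt}\sum_ix_i\Big(\log\frac{x_i}{y_i}-1\Big)=-\alpha(1-\beta)\langle A,\operatorname{Log}_BB_*\rangle_B\le0.$$

The sum is initially negative, so it stays negative. The log-sum inequality then gives $\sum_ix_i\le e\sum_iy_i$. $\blacksquare$

### A.3 Proof of Theorem 3.3

Take $\alpha=1/2$, and let $\mathcal K_k$ consist of the matrices $\operatorname{diag}(B^{(1)},\dots,B^{(d)})$ with $\bigotimes_pB^{(p)}\succeq S_k$. This set is nonempty, closed and upward closed. It is closed under $\#$ by (P3). Increasing factors have an increasing Kronecker product, so Theorem 3.2 yields a domination scheme.

Run the rule with tolerance $\varepsilon'$. After seeing $g_1$, choose $B_0$ with $\operatorname{tr}B_0^{1/2}\le\varepsilon'^2d\|g_1\|^{1/d}$.

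Consider any Kronecker dominator of $S_k$, with cost $V\ge\|g_1\|$. Rescale its factors, preserving their product, so that each has root trace $V^{1/d}$. The resulting $B_*$ satisfies the first $k$ requests, and $\operatorname{tr}B_*^{1/2}=dV^{1/d}$. By the AM–GM inequality and Theorem 3.2,

$$\operatorname{tr}Q_k^{1/2}=\prod_p\operatorname{tr}\big(B_k^{(p)}\big)^{1/2}\le\Big(\frac1d\operatorname{tr}B_k^{1/2}\Big)^d\le\big(e^{\varepsilon'/2}(2+\varepsilon')^2\big)^dV.$$

Take the infimum over $V$, with $\varepsilon'$ sufficiently small. $\blacksquare$

### A.4 Proof of Lemma 4.1

*Size of a step.* For symmetric $X,Y$,

$$\operatorname{tr}(XA_L)=\operatorname{tr}\big(\Delta(C^{-1}\otimes X)\big),\qquad\operatorname{tr}(YA_R)=\operatorname{tr}\big(\Delta(Y\otimes B^{-1})\big).\tag{5}$$

In particular, $\operatorname{tr}(B^{-1}A_L)=\operatorname{tr}(C^{-1}A_R)=s$.

A cover step has $s=1$, so $A_L\preceq B$ and $A_R\preceq C$. A shrink step has $\theta\le1$, $\Delta\preceq\theta Q$ and $s=\ell\theta$. In that case (5) gives $A_L\preceq nB$ and $A_R\preceq mC$.

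We always have $M_L\succeq(\gamma/m)^3I$, and hence $M_L\succeq(\gamma/m)B$. Likewise $M_R\succeq(\gamma/n)C$. Both kinds of step therefore satisfy

$$\eta A_L\preceq M_L/8,\qquad\eta A_R\preceq M_R/8,\qquad\eta s\le\gamma/8.\tag{6}$$

The function $\operatorname{tr}M^{1/3}$ is concave, with gradient $\frac13M^{-2/3}$. We compare its increase with the gradients at the two ends of the step, using (6) and (P1). For either factor,

$$\tfrac13(8/9)^{2/3}\,\eta s\ \le\ \text{increase of }\operatorname{tr}M^{1/3}\ \le\ \tfrac13\eta s.\tag{7}$$

*A potential.* Fix $Q_*=C_*\otimes B_*\succeq S_k$, and put $\tau_*=\operatorname{tr}B_*^{1/2}+\operatorname{tr}C_*^{1/2}$. Define

$$\Phi=\operatorname{tr}(M_L+B_*^{3/2})^{1/3}+\operatorname{tr}(M_R+C_*^{3/2})^{1/3},\qquad\Psi=\Phi-\operatorname{tr}M_L^{1/3}-\operatorname{tr}M_R^{1/3}.$$

By (P1) and (P2), $0\le\Psi\le\tau_*$. Operator concavity of $t^{2/3}$ gives

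$$(M_L+B_*^{3/2})^{-2/3}\preceq2^{1/3}(B+B_*)^{-1},\tag{8}$$

and similarly for the right factor. We also claim that

$$C^{-1}\otimes(B+B_*)^{-1}+(C+C_*)^{-1}\otimes B^{-1}\preceq Q^{-1}+\tfrac18Q_*^{-1}.\tag{9}$$

To prove this, multiply on both sides by $Q^{1/2}$, and diagonalize $B^{1/2}B_*^{-1}B^{1/2}$ and $C^{1/2}C_*^{-1}C^{1/2}$. For their eigenvalues $x,y$, the claim becomes

$$\frac x{1+x}+\frac y{1+y}-1=\frac{xy-1}{(1+x)(1+y)}\le\frac{xy}8.$$

This is clear when $u=\sqrt{xy}\le1$. Otherwise the middle expression is at most $(u-1)/(u+1)\le(u-1)/2\le u^2/8$.

Let $s_*=\operatorname{tr}(Q_*^{-1}\Delta)$. By concavity, (5), (8) and (9), a step increases $\Phi$ by at most $\frac{2^{1/3}}3\eta(s+s_*/8)$. Combining this with (7),

$$3(\Psi_{\rm new}-\Psi_{\rm old})\le-0.589\,\eta s+0.158\,\eta s_*.$$

*Summing over the phase.* Once $g_j$ has been added, $S_j$ equals $\widehat S\succeq0$ plus the matrices removed in shrink steps. A cover step has $\Delta\preceq\widehat S\preceq Q_*$ with $\Delta$ of rank one, so $s_*\le1=s$. The matrices removed in shrink steps sum to at most $Q_*$, so their values of $\eta s_*$ in this phase sum to at most $\gamma/8$. Hence

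$$0.43z\le3\tau_*+0.02\gamma.$$

If $\mathrm{OPT}_k\le\gamma^2$, balancing the two factors of $Q_*$ shows that the infimum of $\tau_*$ is at most $2\gamma$. Thus $z\le14.1\gamma$. $\blacksquare$

### A.5 Proof of Theorem 4.2

*Termination.* Initially $\gamma^2\le\mathrm{OPT}_1$. By Lemma 4.1, the guess doubles only when $\gamma^2<\mathrm{OPT}_k$. Therefore $\gamma^2\le4\,\mathrm{OPT}_k$ throughout. By (6), $z\le15.125\gamma<16\gamma$. Each cover step adds $\gamma/(8n)$ to $z$, so a phase has at most $128n$ of them. This proves termination and the count in Section 4.1.

*Monotonicity and domination.* By (P1), $Q$ never decreases, and each new phase multiplies it by at least four. A shrink step adds $\gamma\ell\theta/(8N)$ to $z$, so the values of $\theta$ in one phase sum to at most $128N/\ell$. Each removed matrix was at most $\theta Q$ when it was removed. At output time $\widehat S\preceq Q$, and hence

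$$S_k\preceq Q+\frac{128N}\ell\Big(1+\frac14+\frac1{16}+\cdots\Big)Q\preceq\frac{172N}\ell Q\preceq Q_k.$$

*Cost.* We show by induction over phases that $\operatorname{tr}B^{1/2}\le22\gamma$. This trace starts at $\gamma$. By (P2), it starts each later phase at no more than $\sqrt2\cdot11\gamma+\gamma$. By (7), it grows by at most $16\gamma/3$ during a phase. The total is less than $21.9\gamma$. The same holds for $C$, so

$$\operatorname{tr}Q_k^{1/2}\le\sqrt{200N/\ell}\,(22\gamma)^2\le3\cdot10^4\sqrt{N/\ell}\;\mathrm{OPT}_k.\qquad\blacksquare$$

### A.6 Proof of Proposition 5.1

Let $\Lambda=\operatorname{diag}(1,1/n,\dots,1/n)$. Take an orthonormal basis $E_1,\dots,E_{n^2}$ of $\mathbb R^{n\times n}$ with $E_1=I/\sqrt n$, and set $G_i=\Lambda E_i\Lambda$. Then $S=\Lambda^2\otimes\Lambda^2$, so $\mathrm{OPT}=(\operatorname{tr}\Lambda)^2\le4$. The largest gradient rank is $n$, and

$$\sum_iG_iG_i^\top=\sum_iG_i^\top G_i=\operatorname{tr}(\Lambda^2)\Lambda^2\succeq n^{-2}I.$$

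Shampoo's dominator is at least $n(\sum G_i^\top G_i)^{1/2}\otimes(\sum G_iG_i^\top)^{1/2}\succeq I/n$. The inverse statistics of KrADagrad$^\star$ satisfy $B\succeq t^{-1}\sum G_iG_i^\top$ and $C\succeq t^{-1}\sum G_i^\top G_i$ (Mei et al., 2023, Section 3.2). Its dominator $nt\,C^{1/2}\otimes B^{1/2}$ is thus also at least $I/n$. Both have cost at least $n^{3/2}$.

For KrADagrad, send $e_1e_2^\top$ on left updates and $e_2e_1^\top$ on right updates. A left update replaces $L_{11}$ by $L_{11}/(1+L_{11})$ and changes nothing else. Right updates act in the same way on $R_{11}$. After $K$ steps, $L^{-1}=R^{-1}=\operatorname{diag}(1+K/2,\,1)$, so the cost is at least $K/2$. Since $S_K\preceq KI_4$, we have $\mathrm{OPT}_K\le4\sqrt K$. $\blacksquare$

### A.7 Proof of Theorem 5.2

*The stream.* Draw independent uniform permutations $\pi_1,\dots,\pi_d$ of $[n]$. Put $I_j^p=\pi_p(\{1,\dots,j\})$ and $a_j=(j!)^{-1/j}$. Run stages $j=n,n-1,\dots,1$. In stage $j$, form $j$ index tuples, where the $p$-th coordinate of the $s$-th tuple is the $s$-th smallest element of $I_j^p$. For each tuple, send the corresponding coordinate tensor multiplied by $a_j^d$.

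*Online cost.* The diagonal of $Q_k^{1/2}$ has the form $h(i_1,\dots,i_d)=\prod_px^p_{i_p}$ with positive $x^p$. By (P1), its entries never decrease, and after stage $j$ they are at least $a_j^d$ on that stage's tuples.

Condition on the scheme's randomness and on the sets $I^p_n,\dots,I^p_j$ for all $p$. This fixes $h$ at the end of stage $j$, while each $\pi_p(j)$ is uniform on $I_j^p$. Write $\pi(j)=(\pi_1(j),\dots,\pi_d(j))$. The tuples of stage $j$ use every element of every $I_j^p$ once, so

$$\mathbb E\log h(\pi(j))=\frac1j\sum_p\sum_{i\in I_j^p}\log x_i^p\ge d\log a_j.$$

By Jensen's inequality and monotonicity, the final diagonal satisfies $\mathbb E\,h(\pi(j))^{1/d}\ge a_j$. For the final output $Q$, Hölder's inequality then gives

$$\mathbb E(\operatorname{tr}Q^{1/2})^{1/d}=\mathbb E\prod_p\Big(\sum_jx^p_{\pi_p(j)}\Big)^{1/d}\ge\mathbb E\sum_jh(\pi(j))^{1/d}\ge\sum_{j=1}^na_j.\tag{10}$$

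*Offline cost.* Set $y^p_{\pi_p(i)}=1/i$. Let $Z$ be the maximum of $a_j(\prod_py^p_{i_p})^{-1/d}$ over all stages $j$ and their tuples. For a fixed stage and tuple position, the values $\pi_p^{-1}(i_p)$ are independent and uniform on $[j]$. By the law of large numbers, $Z\to1$ in probability as $d\to\infty$ with $n$ fixed. Since $Z\le n$, also $\mathbb EZ\to1$.

The final matrix $S$ is diagonal, and each tuple occurs at most $n$ times. Hence $S\preceq nZ^{2d}\bigotimes_p\operatorname{diag}(y^p)^2$. With $H_n=\sum_{j\le n}1/j$, this gives

$$\mathrm{OPT}^{1/d}\le n^{1/(2d)}ZH_n.\tag{11}$$

*Conclusion.* Suppose that the ratio in order $d$ is $\rho_d$. Combine (10) and (11), applying Jensen's inequality to the scheme's randomness. We obtain

$$\liminf_{d\to\infty}\rho_d^{1/d}\ge H_n^{-1}\sum_{j\le n}a_j.$$

Since $a_j\sim e/j$, the right side tends to $e$ as $n\to\infty$.

Finally, the dominator used in (11) has diagonal factors. Given a scalar covering rule with constant $c<e$, apply the reduction of Appendix A.3 with diagonal factors. Its $d$-th root cost would be at most $c\,n^{1/(2d)}ZH_n$, up to arbitrarily small error. This contradicts (10) for large $n$ and $d$. $\blacksquare$

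### A.8 Proof of Theorem 5.3

We use a cut-and-paste argument. Set $q=\lceil200(b+N)/N\rceil$ and $J=\lfloor N/q\rfloor$. If $J=0$, the claim follows for small $c$ because every ratio is at least one. Otherwise $J\ge N^2/(402(b+N))$.

*Many streams share one output.* Draw $K=Jq\le N$ independent uniform vectors from $\{\pm1\}^N$, and split them into $J$ blocks of length $q$. Let $\mathcal F_j$ be the set of all blocks that take the realized state before block $j$ to the realized state after it.

There are at most $2^b$ possible end states, so $\mathcal F_j$ has density below $2^{-b}/(4J)$ with probability at most $1/(4J)$. Also, $\|S_K\|_2\le c_1N$ with probability at least $3/4$, for an absolute constant $c_1$ (Vershynin, 2018, Theorem 4.4.5).

We can therefore fix a stream with $\|S_K\|_2\le c_1N$ for which every $\mathcal F_j$ has density at least $2^{-b}/(4J)\ge e^{-(b+N)}$. For this stream, $\mathrm{OPT}_K\le\sqrt{c_1}N^{3/2}$. Let $Q$ be the output.

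The set $\mathcal F_j$ lies in the product of its $q$ projections onto single gradients. One of these projections, $T_j\subseteq\{\pm1\}^N$, thus has density at least $e^{-N/200}$. Every stream in $\mathcal F_1\times\dots\times\mathcal F_J$ produces the same $Q$, so

$$Q\succeq\sum_jt_jt_j^\top\qquad\text{for all }t_1\in T_1,\dots,t_J\in T_J.\tag{12}$$

*That output is large.* Let $y$ be a standard Gaussian vector. Choose $t_j\in T_j$ nearest to $\operatorname{sign}(y)$ in Hamming distance, as a function of $\operatorname{sign}(y)$ only. Call this distance $r_j$. The bounded differences inequality gives

$$e^{-N/200}\le\Pr(r_j=0)\le e^{-2(\mathbb Er_j)^2/N},$$

so $\mathbb Er_j\le N/20$. The signs and magnitudes of $y$ are independent, and hence

$$\mathbb E\langle t_j,y\rangle=\sqrt{2/\pi}\,(N-2\mathbb Er_j)\ge0.7N.$$

Let $\Pi$ project onto the orthogonal complement of the top $\lfloor N/4\rfloor$ eigenvectors of $Q$. Then $\mathbb E|\langle t_j,(I-\Pi)y\rangle|\le\sqrt N\sqrt{N/4}=N/2$, so $\mathbb E\langle t_j,\Pi y\rangle\ge N/5$. By (12),

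$$\operatorname{tr}(\Pi Q\Pi)=\mathbb E\,(\Pi y)^\top Q(\Pi y)\ge JN^2/25.$$

It follows that the largest $\lfloor N/4\rfloor+1$ eigenvalues of $Q$ are all at least $JN/25$. Thus $\operatorname{tr}Q^{1/2}\ge N^{3/2}\sqrt J/20$, and the ratio is at least $\sqrt J/(20\sqrt{c_1})$. $\blacksquare$

## B Implementation details: finite storage

Suppose there are at most $K$ gradients, with integer entries bounded by $\Gamma$. Then $\gamma\ge1$ and $Q\succeq N^{-2}I$. After each gradient, round the state as follows:

- Round the factor of $\widehat S$ so that $\widehat S$ changes by at most $\xi$ in spectral norm.
- Round $z$ down by at most $\xi$.
- Round $M_L$ and $M_R$ up by at most $\xi I$ in the Loewner order, by rounding the entries and adding a multiple of $I$.

The output is computed from the rounded state, and it is still increasing.

The sketch plus the removed matrices now differs from $S_k$ by at most $K\xi$ in norm. In Appendix A.4, add $\sqrt{K\xi}\,I$ to both factors of $Q_*$. This restores the domination used there and, by (P2), adds at most $(m+n)(K\xi)^{1/4}$ to $\tau_*$.

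Also by (P2), rounding changes $\Psi$ and the root traces by at most $K(m+n)\xi^{1/3}$ in total. It changes $z$ by at most $K\xi$. The bound on $S_k$ in Appendix A.5 gains a term $K\xi I\preceq K\xi N^2Q$.

For $\xi=(10^3KN)^{-4}$, these errors fit within the margins $14.1<15$, $15.125<16$, $21.9<22$ and $172<200$ in those proofs. Theorem 4.2 therefore still holds. All stored numbers have magnitude polynomial in $KN\Gamma$, so each needs $O(\log(KN\Gamma))$ bits. As in Theorem 5.3, this counts the state kept between gradients.

## C Linear algebra properties

Properties (P1)–(P4) can be found in Bhatia (1997, Chapters IV and V; 2007, Chapters 4 and 6).

**(P1)** For $0<p\le1$, the map $X\mapsto X^p$ is operator monotone and operator concave on PSD matrices. Inversion reverses the order of PD matrices.

**(P2)** For PSD $X,Y$ and $0<p\le1$, $\operatorname{tr}(X+Y)^p\le\operatorname{tr}X^p+\operatorname{tr}Y^p$.

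**(P3)** For $0\le t\le1$, the mean $X\#_tY$ is jointly monotone, jointly concave and homogeneous of degree one. It satisfies $(X\otimes X')\#(Y\otimes Y')=(X\#Y)\otimes(X'\#Y')$. Consequently $\operatorname{Log}_XY=\lim_{t\downarrow0}(X\#_tY-X)/t$ is jointly concave and homogeneous of degree one. It is the relative operator entropy of Fujii and Kamei (1989).

**(P4)** The Euclidean gradient of $\frac12\delta(X,Y)^2$ in $X$ is
$$-X^{-1}(\operatorname{Log}_XY)X^{-1}=\operatorname{Log}_{X^{-1}}Y^{-1}.$$
Moreover, $\|\operatorname{Log}_XY-\operatorname{Log}_XZ\|_X\le\delta(Y,Z)$.

**(P5)** The space $(\mathcal P,\delta)$ is complete and CAT(0), with geodesics $t\mapsto X\#_tY$. The nearest-point map onto a nonempty closed geodesically convex subset is well defined and $1$-Lipschitz (Bridson and Haefliger, 1999, Proposition II.2.4).
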